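# Penalty-Independent Step Sizes for Bilevel Optimization with Coupled Constraints: A Sharp Logarithmic Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Penalty methods solve a bilevel problem by minimizing a single function $F_\gamma$ with a large penalty parameter $\gamma$. Their classical analysis needs a step size $\eta=\mathcal O(1/\gamma)$. Jiang, Xiao and Chen [1] proposed a step size independent of $\gamma$, on the ground that $F_\gamma$ is $\mathcal O(1)$-smooth. That smoothness can fail where the lower-level active set changes. We determine what their iteration does without it. Under a uniform constraint qualification, the mean squared Goldstein stationarity measure of radius $\delta$ over $T$ iterations is $\mathcal O(1/(\eta T)+\ln^{-2}(\delta/\eta))$. The bound covers nonlinear coupled constraints and needs no strict complementarity. Its constant depends neither on $\gamma$ nor on any dimension. The logarithmic term is sharp: with logarithmically many sign constraints, the iteration can cycle forever at that level. The largest step size that guarantees accuracy $\epsilon$ for every $\gamma$ is therefore $\exp(-\Theta(\epsilon^{-0.5}))$. The same law governs the subgradient method on differences of Lipschitz convex functions.**

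***Index Terms*—bilevel optimization, penalty, step size, active set, subgradient method**

## I. Introduction

In BiLevel Optimization (BLO), an upper-level (UL) decision is evaluated at the solution of a lower-level (LL) problem. In pricing and network design, the UL decision also moves the LL feasible set. This gives the problem

$$\min_{x\in\mathcal X}\ \phi(x):=f(x,y_0(x)),\qquad y_0(x):=\arg\min_{y:\,c(x,y)\le0}g(x,y),\tag{1}$$

with $\mathcal X\subseteq\mathbb R^{d_x}$, $y\in\mathbb R^{d_y}$ and $d_c$ coupled constraints. Penalty methods [1]–[7] replace $\phi$ by

$$F_\gamma(x):=\gamma\big(V(x,1/\gamma)-V(x,0)\big),\qquad V(x,\sigma):=\min_{y:\,c(x,y)\le0}\ \sigma f(x,y)+g(x,y).\tag{2}$$

The gradient of $F_\gamma$ costs two LL solves and no Hessian. Projected gradient descent on $F_\gamma$ is called ALT-PBGD [1] for non-coupled constraints and BLOCC [5] for coupled ones.

The standard choice $\gamma=\epsilon^{-0.5}$, $\eta=\Theta(1/\gamma)$ reaches squared gradient norm $\epsilon$ in $\mathcal O(\epsilon^{-1.5})$ iterations. Theorems 1 and 3 of [1] assert that $F_\gamma$ is $\mathcal O(1)$-smooth, which would free $\eta$ from $\gamma$. Example 1 below shows that this is false as a bound uniform in $x$. Yet the experiments of [1] do run well with a fixed step size as $\gamma$ grows. We therefore ask:

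**(Q):** *Does gradient descent on $F_\gamma$ admit a step size independent of $\gamma$, even though $F_\gamma$ is not uniformly smooth? If so, how large can it be?*

Such a step size exists, and it does not depend on the number of variables or constraints. In the worst case, however, it is exponentially small in the accuracy.

**TABLE I: Squared stationarity measure after $T$ iterations**\*

| Analysis | LL constraint | Step size | Bound |
|---|---|---|---|
| [7] | none | $\mathcal O(1)$ | $\mathcal O(1/(\eta T))$ |
| [3], [5] | $y\in\mathcal Y$; $c(x,y)\le0$ | $\mathcal O(1/\gamma)$ | $\mathcal O(1/(\eta T))$ |
| Theorem 1 | $c(x,y)\le0$ | unrelated to $\gamma$ | $\mathcal O(1/(\eta T)+\ln^{-2}(1/\eta))$ |
| Theorem 2 | $y\ge0$ | $\eta\ge C\ln(\gamma)/\gamma$ | $\Omega(\ln^{-2}(1/\eta))$ for all $T$ |
| Theorem 2 | $y\ge0$ | $\eta\ge15/\gamma$ | $\Omega(\eta)$ for all $T$ |

\*The first two rows use the generalized gradient. The others use the Goldstein measure (4) with $\delta=1$ and $\eta\le1/2$.

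### A. Contributions

**C1)** *We find a property of $F_\gamma$ that holds uniformly in $\gamma$ and survives active-set changes.* Up to a quadratic term, the linearization error is bounded by a nonnegative linear form in the increments of the multipliers and slacks (Section III-A).

**C2)** *We derive from it a convergence bound free of $\gamma$ and of all dimensions* (Section III-B). The proof compares the iterates at all time lags simultaneously.

**C3)** *We construct cycles that attain the bound* (Section IV). They also show that, at $\gamma=\epsilon^{-0.5}$, the best constant step size needs $\Theta(\epsilon^{-1.5})$ iterations. The $\mathcal O(\epsilon^{-1})$ rate of [1, Proposition 2] thus fails in the worst case.

**C4)** *We obtain the exact dimension-free rate of the constant-step subgradient method on differences of Lipschitz convex functions.* In the squared measure it is $\Theta(\ln^{-2}T)$.

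### B. Prior art

Without LL constraints, $F_\gamma$ is $\mathcal O(1)$-smooth [7]. With constraints, the analyses [3]–[6] pay a factor $\gamma$, which [1] and its extended version [2] aim to remove. The view of $\nabla F_\gamma$ as a finite difference in $\sigma$ comes from [4]. The hypergradient error bounds in [4], [6] use strict complementarity. Requiring this at every $x$, together with linear independence, forces the active set to be constant [8].

Randomized methods find Goldstein stationary points [9] of any Lipschitz function at a polynomial rate [10], and have been applied to constrained BLO [11]. Our bound does not improve those oracle complexities. It concerns the unmodified deterministic iteration. No deterministic method has a dimension-free guarantee on all Lipschitz functions [12], although a specially designed one does under a bounded nonconvexity modulus [13].

The plain subgradient method has rates for weakly convex functions [14], but $F_\gamma$ is not weakly convex uniformly in $\gamma$. The method converges asymptotically on tame functions [15], [16] and can cycle on general Lipschitz functions [17]. We know of no earlier dimension-free rate for it on the classes treated here.

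Our proof starts from the usual distance recursion for subgradient methods. Our cycles use a frequency-doubling chain, in the spirit of Nesterov's Chebyshev–Rosenbrock functions [18].

## II. Preliminaries on the Penalty Reformulation

All norms are Euclidean or induced by Euclidean norms. Fix $l\ge1$ and put $\gamma_0:=2l^2$. A domain constraint described by smooth inequalities is treated as part of $c$.

**Assumption 1** (Objectives and constraints)**.** *The set $\mathcal X$ is closed and convex, and the LL problem is feasible on it. The maps $f,g,c$ have $l$-Lipschitz first and second derivatives. The function $g(x,\cdot)$ is $(1/l)$-strongly convex, and each $c_i(x,\cdot)$ is convex.*

For $0\le\sigma\le1/\gamma_0$, the problem defining $V(x,\sigma)$ is strongly convex. Denote its solution by $y_\sigma(x)$, its slack by $r_\sigma(x):=-c(x,y_\sigma(x))$, and its Lagrangian by $\mathcal L_\sigma:=\sigma f+g+\langle\lambda,c\rangle$.

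**Assumption 2** (Uniform constraint qualification)**.** *For all $x\in\mathcal X$ and $\sigma\in[0,1/\gamma_0]$, the following hold at $(x,y_\sigma(x))$. The active rows of $\nabla_yc$ are linearly independent, with smallest singular value at least $1/l$. The norms of $\nabla f$, $\nabla c$ and the multiplier $\lambda_\sigma(x)$ are at most $l$.*

This is a quantitative form of the linear independence condition in [1]. It allows the active set to change with both $x$ and $\sigma$. Below, $C$ and $\mathcal O(\cdot)$ hide constants that depend only on $l$, unless stated otherwise.

**Lemma 1.** *Under Assumptions 1 and 2, the maps $y_\sigma(x)$, $\lambda_\sigma(x)$, $r_\sigma(x)$ and $\psi_\sigma(x):=\nabla_x\mathcal L_\sigma(x,y_\sigma(x),\lambda_\sigma(x))$ are $C$-Lipschitz in $(x,\sigma)$. For $\gamma\ge\gamma_0$,*

$$F_\gamma(x)=\gamma\int_0^{1/\gamma}f(x,y_\sigma(x))\,d\sigma,\qquad \nabla F_\gamma(x)=\gamma\big(\psi_{1/\gamma}(x)-\psi_0(x)\big).\tag{3}$$

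*In particular, $\|\nabla F_\gamma\|\le C$ and $F_\gamma$ is $C\gamma$-smooth.*

The proof is in Appendix A.

With a step size independent of $\gamma$, the gradient at the iterates need never become small (Remark 1). We therefore use the Goldstein measure

$$\mathcal G_\delta(x):=\operatorname{dist}\Big(0,\ \operatorname{conv}\{\nabla F_\gamma(x')+n:\ x',x''\in\mathcal X\cap B_\delta(x),\ n\in N_{\mathcal X}(x'')\}\Big),\tag{4}$$

where $B_\delta(x)$ is the closed ball and $N_{\mathcal X}$ is the normal cone. As in [1], stationarity refers to $F_\gamma$, and $\epsilon$ bounds the *squared* measure.

## III. Convergence with a Penalty-Independent Step Size

### A. A substitute for the smoothness of $F_\gamma(x)$

**Example 1.** *Let $\mathcal X=[-1,1]$, $f=y$, $g=\frac12(y-x)^2$ and $c=-y$. Our assumptions and those of [1] hold. Here $y_\sigma(x)=(x-\sigma)_+$, so*

$$F_\gamma'(x)=\min\{1,\max\{0,\gamma x\}\}.$$

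*The smoothness constant is exactly $\gamma$. With $f=-y$, the second derivative equals $-\gamma$ on $(-1/\gamma,0)$.*

Uniformly in $\gamma$, the linearization error is thus only of first order. The next definition records the structure that this error retains.

**Definition 1.** *A function $F:\mathcal X\to\mathbb R$ and a field $G:\mathcal X\to\mathbb R^{d_x}$ form an $L$-admissible pair if $\|G\|\le L$ and the following holds. There are a real Hilbert space $\mathcal H$, an $L$-Lipschitz map $u:\mathcal X\to\mathcal H$, and vectors $q(x)\in\mathcal H$ of norm at most $L$ such that, for all $x,x'\in\mathcal X$,*

$$D(x,x'):=\langle q(x),u(x')-u(x)\rangle\ge0,\tag{5}$$

$$F(x')\ge F(x)+\langle G(x),x'-x\rangle-D(x,x')-L\|x'-x\|^2.\tag{6}$$

**Lemma 2.** *Under Assumptions 1 and 2, $(F_\gamma,\nabla F_\gamma)$ is $C$-admissible for every $\gamma\ge\gamma_0$.*

The proof is in Appendix B. The map $u$ collects the multipliers and slacks, and complementarity gives the sign in (5).

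The sign is used as follows. Along a sequence of iterates, we may add $D(x_t,x_{t+h})\ge0$ to the error $D(x_t,x_{t-h})$. The sum involves only a second difference of $u(x_t)$. A Lipschitz sequence can have large second differences at one lag, but not at all lags together. The next lemma makes this precise.

**Lemma 3.** *Let $\ell_h:=\ln(eh)$, and let $(u_t)_{t\in\mathbb Z}$ be a sequence in a Hilbert space with finitely many nonzero increments. For every integer $H\ge1$,*

$$\sum_t\Big\|\sum_{h=1}^H\frac{\ell_h}{h^2}(u_{t+h}+u_{t-h}-2u_t)\Big\|^2\le625\sum_{h=1}^H\frac{\ell_h}{h^3}\sum_t\|u_t-u_{t-h}\|^2.$$

This is a weighted discrete relative of the classical identity $\|(-\Delta)^{1/2}u\|_2=\|u'\|_2$. It is proved in Appendix C.

### B. ALT-PBGD and BLOCC with a fixed step size

**Algorithm 1** ALT-PBGD [1] / BLOCC [5]

1. **inputs:** $x_0\in\mathcal X$, step size $\eta$, penalty $\gamma$.
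2. **for** $t=0,1,\dots$ **do**
3. &emsp;approximate $(y_\sigma(x_t),\lambda_\sigma(x_t))$ for $\sigma=0$ and $\sigma=1/\gamma$;
4. &emsp;insert the results in (3) to obtain $g_t$ with $\|g_t-\nabla F_\gamma(x_t)\|\le\zeta$;
5. &emsp;set $x_{t+1}=\operatorname{Proj}_{\mathcal X}(x_t-\eta g_t)$.

Write $\Delta_F:=F_\gamma(x_0)-\inf_{\mathcal X}F_\gamma$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\gamma\ge\gamma_0$, $0<2\eta\le\delta\le1$, $0\le\zeta\le1$ and $T\ge1/\eta$. Then Algorithm 1 satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathcal G_\delta(x_t)^2\le C\Big(\frac{\Delta_F}{\eta T}+\frac1{\ln^2(\delta/\eta)}+\zeta^2\Big).\tag{7}$$

*The same holds for any $L$-admissible pair in place of $(F_\gamma,\nabla F_\gamma)$, with $C$ depending only on $L$.*

The proof is in Appendix D. No relation between $\eta$ and $\gamma$ is assumed. The penalty affects only the inner accuracy, which must be of order $\zeta/\gamma$.

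## IV. Matching Cycles under Sign Constraints

The logarithmic term in (7) is attained when $f$ is linear and the LL problem is a projection onto the nonnegative orthant:

$$f(x,y)=\langle w,y\rangle,\qquad g(x,y)=\tfrac12\|y-z(x)\|^2,\qquad c(x,y)=-y,\qquad z\text{ affine}.\tag{8}$$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $0<2\eta\le\delta\le1$ and $K\ge2$. There are an instance (8), with $\mathcal O(\ln(K\delta/\eta))$ variables and constraints, and a point $x_0$ such that Assumptions 1 and 2 hold with $l=C_0$. For every $\gamma\ge5K/\eta$ we have $\Delta_F\le C_0$, Algorithm 1 with exact solves is periodic, and*

$$\mathcal G_\delta(x_t)^2\ge\frac{(\eta/\delta)^{3/K}}{C_0K^2},\qquad\|\nabla F_\gamma(x_t)\|^2\ge\frac2{K^3}\qquad\text{for all }t.\tag{9}$$

*In particular, $K=3\ln(\delta/\eta)$ gives $\mathcal G_\delta(x_t)^2=\Omega(\ln^{-2}(\delta/\eta))$.*

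The construction, in Appendix E, works like a gear train. Overshooting a few kinks keeps a tiny cycle of period four in motion. Each cycle then drives another with twice its period, at the cost of 16 constraints. After logarithmically many stages, the orbit is larger than $\delta$.

**Remark 1.** *With $K=2$, the gradient norm stays at least $1/2$ whenever $\eta\ge10/\gamma$. So Theorem 1 cannot hold for the gradient norm itself. Also, for $\gamma>5K/\eta$ the gradient is constant near each point of the orbit, so every nearby starting point yields a translated cycle.*

We can now answer **(Q)**. Fix $l\ge C_0$ and $\delta\in(0,1]$. Consider all instances and starting points that satisfy Assumptions 1 and 2 with $\Delta_F\le l$, and use exact solves. Call a step size $\eta\le1/2$ *safe* if Algorithm 1 reaches $\mathcal G_\delta(x_t)^2\le\epsilon$ on all of them.

**Proposition 3.** *The following hold as $\epsilon\to0$.*

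1. *If one step size must serve every $\gamma\ge\gamma_0$, the supremum of the safe step sizes is $\exp(-\Theta(\epsilon^{-0.5}))$. The best worst-case iteration count is $\exp(\Theta(\epsilon^{-0.5}))$.*
2. *If $\gamma=\epsilon^{-0.5}$, the supremum is $\Theta(\epsilon^{0.5})$. The best worst-case iteration count is $\Theta(\epsilon^{-1.5})$.*

The two theorems also apply outside BLO.

**Proposition 4.** *Let $F=F_1-F_2$, with $F_1,F_2$ convex and $l$-Lipschitz on $\mathbb R^{d_x}$ and $F(x_0)-\inf_{\mathcal X}F\le l$. Run the projected subgradient method with $G=G_1-G_2$, for arbitrary selections $G_i\in\partial F_i$, and use $G$ in (4). For $T\ge16$, $\eta=T^{-1/2}$ and $\delta=T^{-1/4}$,*

$$\frac1T\sum_{t<T}\mathcal G_\delta(x_t)^2=\mathcal O(\ln^{-2}T).$$

*Conversely, let $l$ exceed an absolute constant. For every $\eta\le1/2$, some such problem has $\min_{t<T}\mathcal G_1(x_t)^2=\Omega(\ln^{-2}T)$.*

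Both propositions are proved in Appendix F.

## V. Conclusion

Active-set changes destroy the uniform smoothness of the penalty objective. Gradient descent on it nevertheless has a guarantee independent of the penalty and of all dimensions, with a worst-case error floor of $\Theta(\ln^{-2}(\delta/\eta))$. At the usual penalty $\gamma=\epsilon^{-0.5}$, the classical step size $\Theta(1/\gamma)$ cannot be enlarged. Our cycles use about $\ln(\delta/\eta)$ constraints, and we have not determined the sharp floor when there are fewer.

## Appendix

Subscripts $x,y$ on $f$, $c$ and $\mathcal L=\mathcal L_\sigma$ denote partial derivatives.

### A. Proof of Lemma 1

At every solution, $\frac1{2l}I\preceq\mathcal L_{yy}\preceq CI$. We use Robinson's theorem [19, Theorems 2.1 and 4.1]: under linear independence and the strong second-order sufficient condition, a KKT pair has a locally unique, locally Lipschitz continuation in the parameters. By convexity and uniqueness of the multiplier, this continuation is $(y_\sigma(x),\lambda_\sigma(x))$.

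Move $(x,\sigma)$ along a segment at unit speed. At an interior point of differentiability, let $I=\{i:\lambda_i>0\}$. For $i\notin I$, the function $\lambda_i$ is at its minimum, so $\lambda_i'=0$. For $i\in I$, the constraint stays active nearby. Differentiating the KKT equations gives

$$\mathcal L_{yy}y'+c_{y,I}^\top\lambda_I'=\mathcal O(1),\qquad c_{y,I}\,y'=\mathcal O(1).$$

Assumption 2 gives $c_{y,I}\mathcal L_{yy}^{-1}c_{y,I}^\top\succeq C^{-1}\mathrm{Id}$. Eliminating $y'$ bounds $\lambda'$, and then $y'$, $r'$ and $\psi'$, by $C$. Integration gives the Lipschitz bounds.

Next, $V=\mathcal L_\sigma(x,y_\sigma,\lambda_\sigma)$. In its derivative along a segment, the terms $\mathcal L_y^\top y'$ and $c^\top\lambda'$ vanish almost everywhere, and the remaining terms are continuous. Hence $\nabla_xV=\psi_\sigma$ and $\partial_\sigma V=f(x,y_\sigma)$, which gives (3). ∎

### B. Proof of Lemma 2

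Fix $x,x'\in\mathcal X$. For almost every $\sigma\in(0,1/\gamma)$, the solution at $x$ is differentiable in $\sigma$. Denote these derivatives by dots; they are bounded by Lemma 1. Evaluating all coefficients at $(x,y_\sigma(x),\lambda_\sigma(x))$, we have

$$f_y+\mathcal L_{yy}\dot y+c_y^\top\dot\lambda=0,\qquad\dot r=-c_y\dot y,\qquad\dot\psi=f_x+\mathcal L_{xy}\dot y+c_x^\top\dot\lambda.\tag{10}$$

Let $\Delta$ denote the increment from $x$ to $x'$ at this fixed $\sigma$. Write $\simeq$ for equality up to $\mathcal O(\|\Delta x\|^2)$. Lemma 1 and Taylor's formula give

$$\mathcal L_{yx}\Delta x+\mathcal L_{yy}\Delta y+c_y^\top\Delta\lambda\simeq0,\qquad\Delta r\simeq-c_x\Delta x-c_y\Delta y,\qquad\Delta f\simeq f_x^\top\Delta x+f_y^\top\Delta y.$$

By the first equation of (10),

$$f_y^\top\Delta y=-\dot y^\top\mathcal L_{yy}\Delta y-\dot\lambda^\top c_y\Delta y\simeq\dot y^\top(\mathcal L_{yx}\Delta x+c_y^\top\Delta\lambda)+\dot\lambda^\top(\Delta r+c_x\Delta x).$$

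The other two equations of (10) then give

$$\Delta f\simeq\langle\dot\psi,\Delta x\rangle+\langle\dot\lambda,\Delta r\rangle-\langle\dot r,\Delta\lambda\rangle.\tag{11}$$

If $r_i>0$ at $(x,\sigma)$, then $\lambda_i$ vanishes for nearby $\sigma$, so $\dot\lambda_i=0$. If $r_i=0$, then $\Delta r_i\ge0$. In both cases $|\dot\lambda_i\Delta r_i|=|\dot\lambda_i|\Delta r_i$. Exchanging the roles of $r$ and $\lambda$ gives $|\dot r_i\Delta\lambda_i|=|\dot r_i|\Delta\lambda_i$. Thus, with coordinatewise absolute values,

$$\big|\langle\dot\lambda,\Delta r\rangle-\langle\dot r,\Delta\lambda\rangle\big|\le\langle|\dot\lambda|,\Delta r\rangle+\langle|\dot r|,\Delta\lambda\rangle.\tag{12}$$

Take $\mathcal H=L^2([0,1/\gamma],\gamma\,d\sigma;\mathbb R^{2d_c})$ and

$$u(x)=\big(r_\sigma(x),\lambda_\sigma(x)\big)_\sigma,\qquad q(x)=\big(|\dot\lambda_\sigma(x)|,|\dot r_\sigma(x)|\big)_\sigma.$$

The measure $\gamma\,d\sigma$ has mass one, so $u$ is $C$-Lipschitz and $\|q\|\le C$. Integrating (12) gives (5). Integrating (11), and using (3) and (12), gives (6). ∎

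### C. Proof of Lemma 3

The function $\ln(es)/s$ decreases on $[1,\infty)$. Hence $\ell_n^2=1+2\int_1^n\ln(es)\,ds/s\le1+2\sum_{h<n}\ell_h/h$. Together with $\sum_{h\le n}1/h\le\ell_n$, this gives

$$\ell_n^2/3\le\sum_{h=1}^n\ell_h/h\le\ell_n^2.\tag{13}$$

Apply Parseval's identity to the finitely supported sequence of increments. With $s_h:=4\sin^2(h\xi/2)$, it suffices to prove

$$\Big(\sum_{h\le H}\ell_hh^{-2}s_h\Big)^2\le625\sum_{h\le H}\ell_hh^{-3}s_h\qquad(0<\xi\le\pi).$$

Let $n=\min\{H,\lfloor\pi/\xi\rfloor\}$. For $h\le n$ we have $4h^2\xi^2/\pi^2\le s_h\le h^2\xi^2$. By (13), the sum on the right is at least $4\ell_n^2\xi^2/(3\pi^2)$.

In the sum on the left, the terms $h\le n$ contribute at most $n\ell_n\xi^2\le\pi\ell_n\xi$. Terms with $h>n$ occur only if $n=\lfloor\pi/\xi\rfloor\ge\pi/(2\xi)$. They contribute at most

$$4\int_n^\infty\frac{\ln(es)}{s^2}\,ds=\frac{4(\ell_n+1)}n\le\frac{16}\pi\ell_n\xi.$$

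So the left sum is at most $9\ell_n\xi$, and $81\cdot3\pi^2/4<625$. ∎

### D. Proof of Theorem 1

By Lemma 2, it suffices to treat an admissible pair $(F,G)$. Increase $L$ by one, so that $L\ge1$ and $\|g_t\|\le L$.

Put $H=\lfloor\delta/(4L\eta)\rfloor$. If $H=0$, then $\ln(\delta/\eta)\le\ln(4L)$, and (7) follows from $\mathcal G_\delta\le L$. Otherwise $\ln(\delta/\eta)\le\ell_H\ln(8L)$.

Run $N=T+H\le2T$ iterations. For the analysis, set $x_t=x_0$ for $t<0$ and $x_t=x_N$ for $t>N$. Write $u_t=u(x_t)$, $q_t=q(x_t)$ and

$$E_h:=\sum_{t\in\mathbb Z}\|x_t-x_{t-h}\|^2,\qquad\mathcal E:=\sum_{h=1}^H\frac{\ell_h}{h^3}E_h.$$

*Step 1: one lag.* For $0\le t<N$, nonexpansiveness of the projection gives

$$\|x_{t+1}-x_{t-h}\|^2-\|x_t-x_{t-h}\|^2\le2\eta\langle g_t,x_{t-h}-x_t\rangle+\eta^2L^2.$$

For all other $t$, the left side is zero. Apply (6) at $(x_t,x_{t-h})$ and add $D(x_t,x_{t+h})\ge0$:

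$$\begin{aligned}\langle g_t,x_{t-h}-x_t\rangle\le{}&F(x_{t-h})-F(x_t)+\langle q_t,u_{t+h}+u_{t-h}-2u_t\rangle\\&+L\|x_t-x_{t-h}\|^2+\zeta\|x_t-x_{t-h}\|.\end{aligned}$$

Sum over $0\le t<N$. The function values telescope to at most $h\Delta_F$, so

$$E_{h+1}-E_h\le2\eta\Big(h\Delta_F+\sum_{t=0}^{N-1}\langle q_t,u_{t+h}+u_{t-h}-2u_t\rangle+LE_h+\zeta\sqrt{NE_h}\Big)+\eta^2L^2N.\tag{14}$$

*Step 2: all lags.* Multiply (14) by $\omega_h:=\ell_h/h^2$ and sum over $1\le h\le H$. We have $\omega_1=1$, $\sum_h\omega_h\le3$ and

$$\omega_{h-1}-\omega_h=\int_{h-1}^h\frac{1+2\ln s}{s^3}\,ds\ge\frac{\ell_h}{h^3}\qquad(h\ge2).$$

Summation by parts shows that the left side is at least $\mathcal E-2E_1$, where $E_1\le\eta^2L^2N$. On the right side we use four estimates.

- By (13), $\sum_hh\omega_h\le\ell_H^2$.
- The vector $q_t$ does not depend on $h$. So Cauchy–Schwarz, Lemma 3 and the Lipschitz property of $u$ bound the weighted sum of the inner products by $L\sqrt N\cdot25L\sqrt{\mathcal E}$.
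- By the choice of $H$, $2\eta L\sum_h\omega_hE_h\le2\eta LH\mathcal E\le\mathcal E/2$.
- By Cauchy–Schwarz and (13), $\sum_h\omega_h\sqrt{E_h}\le\ell_H\sqrt{\mathcal E}$.

Together they give

$$\mathcal E/2\le2\eta\ell_H^2\Delta_F+2\eta(25L^2+\zeta\ell_H)\sqrt{N\mathcal E}+5\eta^2L^2N.$$

By Young's inequality,

$$\mathcal E\le C\eta\ell_H^2\Delta_F+C\eta^2T(1+\zeta^2\ell_H^2).\tag{15}$$

*Step 3: stationarity.* Let $0\le t<T$ and $1\le h\le H$. The points $x_t,\dots,x_{t+h}$ lie in $B_\delta(x_t)$. Each step satisfies $(x_j-x_{j+1})/\eta\in g_j+N_{\mathcal X}(x_{j+1})$. Averaging over $t\le j<t+h$ gives

$$\mathcal G_\delta(x_t)\le\frac{\|x_{t+h}-x_t\|}{\eta h}+\zeta.$$

By (13), $\mathcal E\ge\frac13\eta^2\ell_H^2\sum_{t=0}^{T-1}(\mathcal G_\delta(x_t)-\zeta)_+^2$. Comparing this with (15) proves (7). ∎

### E. Proof of Theorem 2

All constants in this proof are absolute. Put $s=K^{-3/2}$ and $\theta=2e^{-1/(2K)}\in(3/2,2)$. Let $J$ be the least integer with $\eta s\theta^J\ge10\delta$. Then $J=\mathcal O(\ln(K\delta/\eta))$, $2^J\ge20$, and

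$$10\delta\le\eta s\theta^J\le20\delta.\tag{16}$$

*Step 1: the orbit.* We first work in unscaled coordinates $p$. For each level $j=0,\dots,J$, take two coordinates that follow the triangle waves

$$p_{j,i}(t)=2^j-\operatorname{dist}(t-i2^j,\,2^{j+2}\mathbb Z),\qquad i\in\{0,1\},\ t\in\mathbb Z.$$

The pair travels around the diamond $|p_{j,0}|+|p_{j,1}|=2^j$. Add two *output* coordinates $p_{*,i}(t)=p_{J,i}(t)$, which we also assign to level $J$. Every coordinate $a$ has velocity $v_a(t):=p_a(t+1)-p_a(t)\in\{\pm1\}$.

The linear forms

$$Q_{j,0}=-2p_{j,1}-2^{-j}p_{j,0},\qquad Q_{j,1}=2p_{j,0}-2^{-j}p_{j,1}$$

detect these velocities. On the orbit,

$$v_{j,i}Q_{j,i}\ge1,\qquad|Q_{j,i}|\le2^{j+1}.\tag{17}$$

To check the first bound, note that $v_{j,0}=-1$ for $0\le t<2^{j+1}$. We have $Q_{j,0}=-1$ at $t=0$. At the other times in this range, $p_{j,1}\ge1$, so $Q_{j,0}\le-1$. The remaining cases follow by shifting time by multiples of $2^j$. The second bound follows from the diamond equation.

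*Step 2: switches.* For affine functions $\Gamma,R$ of $p$, define the *switch*

$$[\Gamma,R]:=(\Gamma+R)_+-\Gamma_+.$$

Call it *decided* at $p$ if $|\Gamma(p)|\ge|R(p)|+1$. In that case $\Gamma+R$ and $\Gamma$ have the same sign and absolute value at least one. The gradient of the switch is then $\nabla R$ if $\Gamma>0$, and zero otherwise.

Arrange the coordinates in a forest. The roots are $(0,0)$ and $(0,1)$. The parent of $(j+1,i)$ is $(j,0)$, and the parent of $(*,i)$ is $(J,i)$. For each coordinate $a$, with parent $b$, we build a sum of switches $\Phi_a$. All its switches are decided on the orbit, and

$$-\nabla\Phi_a(p(t))=v_a(t)e_a-v_b(t)e_b.\tag{18}$$

Here $e_a$ is a coordinate vector, and the last term is absent for a root.

*Roots.* Take $\Phi_a=[2Q_a,-p_a]+[-2Q_a,p_a]$. Since $|p_a|\le1$ on the orbit, (17) gives both properties.

*Outputs.* Take $\Phi_a=[Q_b,p_b-p_a]+[-Q_b,p_a-p_b]$. Since $p_a=p_b$ on the orbit, (17) again gives both properties.

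*Other coordinates.* Let $a=(j+1,i)$, $b=(j,0)$ and $n=2^j$. Split time modulo $8n$ into the four arcs $I_k=[2nk,2n(k+1))$, with $k$ taken modulo 4. On $I_k$ the velocities have constant values $v_a^k$ and $v_b^k$, and $v_b^k$ alternates with $k$. Let $d_k(t)\le3n$ be the cyclic distance from $t$ to the closure of $I_k$.

Set $R_k=v_b^kp_b-v_a^kp_a+\text{const}$, with the constant chosen so that $R_k$ vanishes at time $2nk$. It then vanishes on the closed arc, and $|R_k|\le2d_k$ on the whole orbit.

Set $S_k=2n-(\pm p_{j+1,0}\pm p_{j+1,1})$, with the signs of the quadrant that this pair crosses during $I_k$. Along the orbit, $S_k$ is zero on that edge of the diamond, grows at rate 2 along the adjacent edges, and equals $4n$ on the opposite edge. That is, $S_k=2\min\{d_k,2n\}$.

Define $\Gamma_k=v_b^kQ_b-3S_k$. By (17):

| Time | $\Gamma_k$ | $\lvert R_k\rvert$ |
|---|---|---|
| $I_k$ | $\ge1$ | $0$ |
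| $I_{k\pm1}$ | $\le-1-6d_k$ | $\le2d_k$ |
| $I_{k+2}$ | $\le-10n$ | $\le6n$ |

So each switch $[\Gamma_k,R_k]$ is decided on the orbit, and $\Gamma_k>0$ exactly on $I_k$. Hence $\Phi_a=\sum_{k=0}^3[\Gamma_k,R_k]$ satisfies (18).

*Step 3: weights and scaling.* Give the coordinate $(j,i)$ mass $m_{j,i}=e^{-j/K}$, and give each output mass $Ke^{-J/K}$. Let $M_a$ be the total mass of $a$ and its descendants. Since $\sum_{j\ge0}e^{-j/K}\le K+1$, a coordinate of level $j$ has

$$M_a\le\big(2(K+1)+2K\big)e^{-j/K}\le5Ke^{-j/K}.\tag{19}$$

Put $\Phi=\sum_aM_a\Phi_a$. By (18), on the orbit,

$$-\partial_a\Phi=\Big(M_a-\sum_{a'\text{ child of }a}M_{a'}\Big)v_a=m_av_a.$$

Now set $x_a=\eta s\sqrt{m_a}\,p_a$ and $\phi(x)=\eta s^2\Phi(p)$. On the scaled orbit $(x_t)$,

$$\partial_a\phi(x_t)=-s\sqrt{m_a}\,v_a(t),\qquad\text{so}\qquad x_{t+1}=x_t-\eta\nabla\phi(x_t).\tag{20}$$

*Step 4: the bilevel instance.* The function $\Phi$ is a sum of $16(J+1)$ terms $\pm M_a(Z_\nu(p))_+$ with $Z_\nu$ affine. A term has level $j$ if it comes from a $\Phi_a$ with $a$ of level $j$. Each level has at most 24 terms. For a term of level $j$, put

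$$\tau_j=\eta se^{-j/(2K)},\qquad z_\nu(x)=\tau_jZ_\nu(p),\qquad w_\nu=\pm\eta s^2M_a/\tau_j.$$

Then $\phi(x)=\langle w,z(x)_+\rangle$, which is the objective (1) of the instance (8). Let $\mathcal X$ be the set of points within distance 2 of the convex hull of the orbit. We verify three bounds.

- By (19), $|w_\nu|\le5K\tau_j/\eta$. Hence $\|w\|^2\le600K^2s^2(K+1)\le900$.
- Each $Z_\nu$ involves at most four coordinates, with coefficients of size at most 4. Each coordinate occurs in at most 32 terms. A term of level $j$ involves only coordinates of mass at least $e^{-j/K}$, so the scaling does not enlarge its coefficients. Thus the Jacobian $A$ of $z$ has bounded absolute row and column sums, and $\|A\|\le C$.
- On the orbit, a term of level $j$ satisfies $|z_\nu|\le C\tau_j2^j=C\eta s\theta^j$. By (16), $\|z\|\le C$ on the orbit, and therefore on $\mathcal X$.

For (8) we have $y_\sigma=(z-\sigma w)_+$, $\lambda_\sigma=(\sigma w-z)_+$ and $\nabla_yc=-\mathrm{Id}$. The three bounds give Assumptions 1 and 2 with an absolute $l$. Since $f$ is linear, (3) holds for every $\gamma>0$. It gives $\Delta_F\le C$ for $\gamma\ge1$, and

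$$\nabla F_\gamma=\gamma A^\top\big(z_+-(z-w/\gamma)_+\big).$$

If the switch containing the term $\nu$ is decided and $\gamma\ge5K/\eta$, then $|z_\nu|\ge\tau_j\ge|w_\nu|/\gamma$. That term then contributes $w_\nu\mathbf 1[z_\nu>0]\nabla z_\nu$, exactly as it does to $\nabla\phi$. Hence $\nabla F_\gamma=\nabla\phi$ on the orbit. By (20), Algorithm 1 follows the orbit, with period $2^{J+2}$. The two root coordinates alone give $\|\nabla F_\gamma(x_t)\|^2\ge2s^2=2/K^3$.

*Step 5: no nearby stationarity.* Fix $t$ and let $n=2^J$. One of $|p_{J,0}(t)|$ and $|p_{J,1}(t)|$ is at least $n/2$. Therefore $|Q_b|\ge n-1$ for some $b=(J,i)$. Let $a=(*,i)$.

On $B_\delta(x_t)$, each unscaled coordinate of level $J$ changes by at most $\delta/\tau_J\le n/10$, by (16). Throughout this ball,

$$|Q_b|\ge0.7n-1\ge0.2n+1\ge|p_a-p_b|+1.$$

So both switches of $\Phi_a$ stay decided, with unchanged signs. No other term involves $x_a$. Hence $\partial_aF_\gamma$ is constant on the ball, with absolute value $s\sqrt{m_a}=K^{-1}e^{-J/(2K)}$.

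The ball lies in the interior of $\mathcal X$, so $\mathcal G_\delta(x_t)^2\ge K^{-2}e^{-J/K}$. Finally, $\ln\theta>1/3$ and (16) give

$$e^{J/K}\le(\theta^J)^{3/K}\le(20K^{3/2})^{3/K}(\delta/\eta)^{3/K}\le C(\delta/\eta)^{3/K}.$$

This proves (9). ∎

### F. Proofs of Propositions 3 and 4

*Proposition 3.* Since $\mathcal G_\delta\ge\mathcal G_1$, it suffices to prove the lower bounds for radius one.

Every step size needs $\Omega(1/(\eta\epsilon))$ iterations. To see this, take $f=2\sqrt\epsilon\,x$, $g=y^2/2$, $c=-y$, $\mathcal X=[-\epsilon^{-0.5},\epsilon^{-0.5}]$ and $x_0=0$. Then $\Delta_F=2$, and $\mathcal G_1^2=4\epsilon$ until the iterate comes within distance one of the boundary.

For part 1, Theorem 1 shows that $\eta=\delta\exp(-C\epsilon^{-0.5})$ is safe and needs $\mathcal O(1/(\eta\epsilon))$ iterations. Theorem 2, with $K=3\ln(1/\eta)$ and $\gamma$ large, shows that a safe step size must satisfy $\ln(1/\eta)\ge\epsilon^{-0.5}/C$.

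For part 2, take $\eta=1/(C\gamma)$. Lemma 1 and the descent lemma give $\min_{t<T}\|x_{t+1}-x_t\|^2/\eta^2\le2\Delta_F/(\eta T)$. Also, $\mathcal G_\delta(x_t)\le\|x_{t+1}-x_t\|/\eta$ whenever the step has length at most $\delta$, which holds for small $\epsilon$. So $\mathcal O(\epsilon^{-1.5})$ iterations suffice. If instead $\eta\ge15/\gamma$, Theorem 2 with $K=3$ gives $\mathcal G_1(x_t)^2\ge\eta/(9C_0)>\epsilon$ for all $t$, once $\epsilon$ is small.

In both parts, the lower bound on the iteration count follows from the linear example. ∎

*Proposition 4.* Take $u(x)=(x,F_2(x))$ and $q(x)=(-G_2(x),1)$. Convexity of $F_2$ gives (5), and convexity of $F_1$ gives (6). Theorem 1 then yields the upper bound.

For the converse with $\eta\ge1/T$, use the function $\phi$ of Appendix E with $\delta=1$ and $K=3\ln(1/\eta)$. Split its terms by the sign of $w_\nu$. Both convex parts are $\|A\|\|w\|$-Lipschitz and differentiable on the orbit, so (20) holds for any selections. Step 5 also applies to any selections, since the terms involving $x_a$ have no kink in the ball. Hence $\mathcal G_1(x_t)^2=\Omega(\ln^{-2}T)$.

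For $\eta<1/T$, take $F(x)=x$ on $[-3,3]$ and $x_0=0$. Then $\mathcal G_1(x_t)=1$ for all $t<T$. ∎
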